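\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Px}{\mathbb P}
\newcommand{\Qx}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{A $(\log n)^2$ Threshold for Approximate Nash Equilibria\\
in the Relative Investment Game with Jump Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo, Wang and Yu support the mean field equilibrium of a CRRA relative investment game with Hawkes jumps by deriving from it an $O(n^{-1/4})$-Nash equilibrium for $n$ players. We determine how far this result can be strengthened to a characterization. We consider identical competitive agents, a jump intensity bounded away from zero and infinity, and a fixed, sufficiently large bound on short positions. The answer depends on the fraction $e^{-L_n}$ of wealth that agents must keep in the bond. If $L_n\le c(\log n)^2$, all approximate equilibria with polynomially small error converge to the mean field equilibrium. If $L_n/(\log n)^2\to\infty$, every uniformly admissible strategy profile coincides, until time $T-o(1)$, with an approximate equilibrium whose error is smaller than any power of $1/n$. When $L_n\to\infty$ below the threshold, the least error compatible with staying away from the mean field equilibrium is $\exp\{-\Theta((\log L_n)^2/\log\log L_n)\}$. All strategies are open-loop, so no punishments are involved.
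\end{abstract}

\section{Introduction}

\noindent{\it The Model Setup.} We work in the market of Bo, Wang and Yu (2024), with $n\ge2$ identical agents and a horizon $T>0$. Let $W^0,\dots,W^n$ be independent Brownian motions. Let $N^1,\dots,N^n$ be counting processes without common jumps, independent of the Brownian motions, each with intensity
\[
\Lambda_t=f(\lambda_{t-}),\qquad d\lambda_t=\alpha(\lambda_\infty-\lambda_t)dt+\frac{\beta}{n}\sum_{j=1}^ndN^j_t .
\]
Write $M^j=N^j-\int_0^\cdot\Lambda_sds$, and let $(\cG_t)$ be the augmented filtration generated by all these processes. Agent $i$ holds the proportion $\pi^i_t$ of her wealth in stock $i$, so that
\[
dX^i_t=\pi^i_tX^i_{t-}\big(b\,dt+\sigma dW^i_t+\sigma_0dW^0_t-dM^i_t\big),\qquad X^i_0=1 .
\]
Her objective under the profile $\bm\pi=(\pi^1,\dots,\pi^n)$ is
\[
J_i(\bm\pi)=\Ex[\Gamma^i_T],\qquad \Gamma^i_t=(X^i_t)^\gamma\bar X_t^{-\theta\gamma},\qquad \bar X_t=\Big(\prod_{j=1}^nX^j_t\Big)^{1/n}.
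\]
An interest rate, another initial wealth and the usual factor $1/\gamma$ would only multiply $J_i$ by a constant. The following assumption is in force throughout.
\begin{itemize}
\item[$\bm{(A)}$] We have $b,\sigma,\sigma_0,\alpha,\lambda_0,\lambda_\infty>0$, $\beta\ge0$, $\gamma\in(0,1)$ and $\theta\in(0,1]$. On the state space $I=[\lambda_0\wedge\lambda_\infty,\infty)$, the function $f$ is Lipschitz and $0<f_-\le f\le f_+<\infty$.
\end{itemize}

Let $\cA_{D,L}$ be the set of predictable processes with values in $[-D,1-e^{-L}]$. We call $e^{-L}$ the \emph{cash buffer}. It is the least fraction of wealth that survives a jump. The admissible set of Bo, Wang and Yu (2024) is $\cA=\bigcup_{D,L}\cA_{D,L}$, because both bounds are allowed there to depend on the control.

\begin{definition}[Approximate Nash Equilibrium]
A profile $\bm\pi\in\cA^n$ is an $\varepsilon$-Nash equilibrium if $J_i(p,\bm\pi^{-i})\le J_i(\bm\pi)+\varepsilon$ for every $i$ and every $p\in\cA$.
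\end{definition}

Deviations always range over the whole of $\cA$, and the processes $\bm\pi^{-i}$ do not react to them. Put $\Sigma=\sigma^2+\sigma_0^2$, and let $\phi(\Lambda)\in(0,1)$ be the root $p$ of
\begin{equation}\label{phi}
b+\Lambda-\big((1-\gamma)\Sigma+\theta\gamma\sigma_0^2\big)p=\Lambda(1-p)^{\gamma-1}.
\end{equation}
The deterministic mean field equilibrium (MFE) is $\pi^*_t=\phi(f(l_t))$, where $\dot l=\alpha(\lambda_\infty-l)+\beta f(l)$ and $l_0=\lambda_0$. We measure the distance from it by
\[
d(\bm\pi)=\frac1n\sum_{i=1}^n\Ex\int_0^T|\pi^i_t-\pi^*_t|^2dt .
\]
Bo, Wang and Yu build an $O(n^{-1/4})$-Nash equilibrium from $\pi^*$. We ask whether this property singles out $\pi^*$. In other words, how small can the error be for profiles with $d(\bm\pi)$ bounded away from zero?

\medskip
\noindent{\it Literature Review.} Relative performance games in diffusion markets are studied by Espinosa and Touzi (2015), Lacker and Zariphopoulou (2019) and Fu and Zhou (2023), among others. With jumps, the closest work is Bo, Wang and Yu (2024). Jiang et al.\ (2026) add consumption in a Poisson market and again pass from the MFE to an approximate equilibrium. Bank and Sedrakjan (2025) consider jump signals and leave the convergence of finite games open. We know of no published result that describes the limits of arbitrary approximate equilibria in these jump models.

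For drift-controlled diffusions under growth conditions, Lacker (2016) proves that the limits of open-loop approximate equilibria are exactly the weak mean field solutions; see also Fischer (2017). Those results do not cover the present game. Limits of another kind are obtained by Doncel, Gast and Gaujal (2019) and Cardaliaguet and Rainer (2020), through feedback strategies that punish a deviator. Huang and Yang (2021) and Yardim, Goldman and He (2024) give upper and lower bounds for the error of mean field strategies themselves, which is a different question.

Several earlier ideas enter our arguments. Radner (1980) showed that a small tolerance can greatly enlarge the equilibrium set of a game with a finite horizon. Frei and dos Reis (2011) obtain an approximate equilibrium of a relative performance game by letting investors give up a little utility. Choosing an exponential weight that makes a prescribed action optimal is the device of Holmstr\"om and Milgrom (1987). Our lower bound uses the martingale optimality method of Hu, Imkeller and M\"uller (2005). It also uses an entropy form of the principle that few players can influence a common outcome; see Al-Najjar and Smorodinsky (2000).

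\medskip
\noindent{\it Our Contributions.} Set
\[
\psi(L)=\frac{(\log L)^2}{\log\log L},
\]
and fix a sufficiently large $D$. We prove a lower bound and give two constructions.

First, let $L_n\to\infty$ with $L_n\le c_0(\log n)^2$. Profiles in $\cA^n_{D,L_n}$ that stay away from the MFE then have error at least $e^{-C_0\psi(L_n)}$ for large $n$; see Theorem~\ref{thm:lower}. No symmetry or Markov property is required of them. In this range, therefore, the error $O(n^{-1/4})$ does characterize the MFE. The lower bound is attained up to the value of $C_0$; see Theorem~\ref{thm:folk}(ii).

Second, the range cannot be enlarged by more than a constant factor. Fix $t_0<T$ and a class $\cA^n_{D,L_1}$ of targets. Once $L$ is large and $L\ge C_1(\log n)^2$, every target coincides on $[0,t_0]$ with an $e^{-c_1\sqrt L}$-Nash equilibrium in $\cA^n_{D,L}$; see Theorem~\ref{thm:folk}(i). So when $L_n$ crosses the order $(\log n)^2$, the least error of a profile far from the MFE drops from $n^{-o(1)}$ to below any given power of $1/n$. In the full class $\cA$, no positive error, however small, restricts behavior on $[0,t_0]$.

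Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:folk} gives the constructions. Section~\ref{sec:disc} combines and interprets them, and Section~\ref{sec:con} concludes. The auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Lower Bound for the Approximation Error}\label{sec:lower}

Constants $c,C>0$ may change from line to line. They depend on the model and on $D$, but not on $n$, $L$ or the strategies. We say that a positive process $U$ has \emph{growth rate} $g$ if $dU/U_-=g\,dt+d(\text{local martingale})$. Then $Ue^{-\int g}$ is a supermartingale, and it is a martingale when the coefficients are bounded. The symbol $\cE$ denotes the stochastic exponential. We put $q=\theta\gamma/n$ and $\gamma_n=\gamma-q\in[\gamma/2,\gamma]$, so that $\Gamma^i=(X^i)^{\gamma_n}\prod_{j\ne i}(X^j)^{-q}$. For $a\in(0,1)$, let
\[
H_a(\Lambda,x,p)=a(b+\Lambda+x)p-\tfrac12a(1-a)\Sigma p^2+\Lambda\big((1-p)^a-1\big).
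\]
The growth rate of $(X^i)^a$ is $H_a(\Lambda,0,\pi^i)$.

\begin{theorem}\label{thm:lower}
Let $\bm{(A)}$ hold and let $D\ge0$. There are $c_0,C_0>0$ with the following property. Suppose that $L_n\to\infty$, that $L_n\le c_0(\log n)^2$, and that $\bm\pi^n\in\cA^n_{D,L_n}$ is an $\varepsilon_n$-Nash equilibrium with
\[
\varepsilon_n\le e^{-C_0\psi(L_n)}.
\]
Then $d(\bm\pi^n)\to0$.
\end{theorem}

We drop the index $n$, take $c_0\le1$, and let $n$ be large. The difficulty is that payoffs may be dominated by very unlikely events. We therefore work under the measure of a fictitious investor who faces the benchmark $\Theta=\bar X^{-\theta\gamma}$ and cannot affect it.

The filtration has the predictable representation property with respect to $(W^j)$ and $(M^j)$. Hence a backward equation with a Lipschitz driver vanishing at the origin and a square integrable terminal value has a unique square integrable solution; see Becherer (2006). We apply this to
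\[
-dY_t=\max_{p\in[-D,1]}\big\{Y_tH_\gamma(\Lambda_t,0,p)+\gamma\sigma_0pZ^0_t\big\}dt-\sum_{j=0}^nZ^j_tdW^j_t-\sum_{j=1}^nU^j_tdM^j_t,\qquad Y_T=\Theta_T .
\]
The driver is nonnegative, so $Y_t\ge\Ex[\Theta_T|\cG_t]>0$. Since $\Ex\bar X_T\le e^{bT}$, Jensen's inequality gives $Y_0\ge e^{-bT}$. Put $z^j=Z^j/Y_-$ and $R^j=1+U^j/Y_-$. Let $h(\Lambda,z)$ and $\hat p(\Lambda,z)$ be the maximum and the maximizer of $H_\gamma(\Lambda,\sigma_0z,\cdot)$ on $[-D,1]$. Write $h_t,\hat p_t$ for their values at $(\Lambda_t,z^0_t)$. Then $Y$ has growth rate $-h_t$. By strong concavity and the first-order condition,
\begin{equation}\label{reg}
r_t(p):=h_t-H_\gamma(\Lambda_t,\sigma_0z^0_t,p)\ge c|p-\hat p_t|^2\ \text{ on }[-D,1],\qquad 1-\hat p_t\ge c(1+|z^0_t|)^{-1/(1-\gamma)}.
\end{equation}

Define $\rho$ by $\rho_0=1$ and $d\rho=\rho\,(H_\gamma(\Lambda,0,\hat p)dt+\gamma\sigma_0\hat p\,dW^0)$. Its coefficients are bounded, and $\rho Y$ is a martingale. Set
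\[
\frac{d\Qx}{d\Px}=\frac{\rho_T\Theta_T}{Y_0},\qquad G^i=\frac{(X^i)^\gamma}{\rho},\qquad
\tau_i=T\wedge\inf\Big\{t:\int_0^t(|z^i_s|+|R^i_s-1|)ds\ge n^{-1/8}\Big\}.
\]
Under $\Qx$, the process $W^0$ has drift $z^0+\gamma\sigma_0\hat p$. For $i\ge1$, $W^i$ has drift $z^i$ and $N^i$ has intensity $R^i\Lambda$. The first lemma says that most agents have small regret relative to the fictitious investor.

\begin{lemma}\label{lem:regret}
We have $\Ex^\Qx\int_0^T|z^0_t|^2dt\le CL$ and $\frac1n\sum_i\Qx(\tau_i<T)\le n^{-1/4}$. If $c_0$ is small enough, there is $\kappa>0$ such that
\begin{equation}\label{regret}
\frac1n\sum_{i=1}^n\Ex^\Qx\int_0^{\tau_i}G^i_t\,r_t(\pi^i_t)dt\le C(\varepsilon+n^{-\kappa}).
\end{equation}
\end{lemma}

The weight $G^i$ is small for a poor agent, so \eqref{regret} says little about her. The next lemma shows that such agents are too few to move the benchmark. Let
\[
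\eta(\Lambda,p)=(b+\Lambda)p-\tfrac12\Sigma p^2+\Lambda\log(1-p),\qquad
\hat\Theta_t=\exp\Big\{-\theta\gamma\int_0^t\big(\eta(\Lambda_s,\hat p_s)ds+\sigma_0\hat p_sdW^0_s\big)\Big\}.
\]

\begin{lemma}\label{lem:bench}
If in addition $C_0$ is large enough, then $\frac1n\sum_i\Ex^\Qx\int_0^T|\pi^i_t-\hat p_t|^2dt\to0$. Moreover, $\Theta_T/\hat\Theta_T\to1$ and $\sup_t|\Lambda_t-f(l_t)|\to0$ in $\Qx$-probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to identify $\hat p$ and to return from $\Qx$ to $\Px$. The process $Y/\hat\Theta$ has $W^0$-volatility $\zeta=z^0+\theta\gamma\sigma_0\hat p$ and growth rate $\mu(\Lambda,z^0)$, where
\[
\mu(\Lambda,z)=-h+\theta\gamma\,\eta(\Lambda,\hat p)+\tfrac12(\theta\gamma\sigma_0\hat p)^2+\theta\gamma\sigma_0\hat p\,z
\]
and $h,\hat p$ are evaluated at $(\Lambda,z)$. The function $\mu$ is locally Lipschitz, and $|\mu|\le C(1+|z|)$ by \eqref{reg}.

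Put $z^*(\Lambda)=-\theta\gamma\sigma_0\phi(\Lambda)$ and $\mu^*(\Lambda)=\mu(\Lambda,z^*(\Lambda))$. Equation \eqref{phi} says that $\hat p(\Lambda,z^*(\Lambda))=\phi(\Lambda)$. As $\hat p$ is nondecreasing and Lipschitz in $z$, we obtain
\begin{equation}\label{zeta}
|z^0-z^*(\Lambda)|\le|\zeta|,\qquad |\hat p-\phi(\Lambda)|+|\mu(\Lambda,z^0)-\mu^*(\Lambda)|\le C|\zeta| .
\end{equation}
Thus $\mu(\Lambda,z^0)-\mu^*(\Lambda)=-u\zeta$ for a predictable $u$ with $|u|\le C$. Define
\[
\Xi_t=\frac{Y_t}{\hat\Theta_t}\exp\Big\{\int_0^T\mu^*(f(l_s))ds-\int_0^t\mu^*(\Lambda_s)ds\Big\},\qquad
\frac{d\Px'}{d\Px}=\cE\Big(\int u\,dW^0\Big)_T,\qquad \frac{d\Qx'}{d\Px'}=\frac{\Xi_T}{\Xi_0}.
\]
Then $\Xi$ is a local $\Px'$-martingale. Comparing stochastic exponentials gives
\[
\frac{d\Qx'}{d\Qx}=\cE\Big(\int\big(u-(1-\theta)\gamma\sigma_0\hat p\big)dW^{0,\Qx}\Big)_T ,
\]
where $W^{0,\Qx}$ is the $\Qx$-Brownian part of $W^0$. The integrand is bounded. So $\Qx'$ is a probability measure, and this density is bounded in $L^2(\Qx)$.

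By Lemma~\ref{lem:bench}, $\Xi_T\to1$ in $\Qx$-probability, and hence in $\Qx'$-probability. For every $\delta>0$ we have $\Xi_0\,\Qx'(\Xi_T\le1+\delta)\le1+\delta$. Therefore $\limsup\Xi_0\le1$, and in particular $Y_0\le C$.

It follows that $d\Px/d\Qx=Y_0\bar X_T^{\theta\gamma}/\rho_T$ is tight under $\Px$. So convergence in $\Qx$-probability implies convergence in $\Px$-probability. The latter is equivalent to convergence in $\Px'$-probability, because $u$ is bounded. Under $\Px'$, the growth rate of $\sqrt\Xi$ is at most $-\zeta^2/8$, and thus
\[
\Ex^{\Px'}\Big[\sqrt{\Xi_T}\exp\Big(\frac18\int_0^T\zeta_t^2dt\Big)\Big]\le\sqrt{\Xi_0}\le1+o(1).
\]
Since $\Xi_T\to1$ in $\Px'$-probability, this forces $\int_0^T\zeta^2_tdt\to0$ in probability. By \eqref{zeta} and Lemma~\ref{lem:bench}, the bounded variables $\frac1n\sum_i\int_0^T|\pi^i_t-\pi^*_t|^2dt$ tend to zero in $\Px$-probability. Hence $d(\bm\pi^n)\to0$.
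\end{proof}

\section{Approximate Nash Equilibria with Prescribed Strategies}\label{sec:folk}

We now show that both hypotheses on $(L_n,\varepsilon_n)$ in Theorem~\ref{thm:lower} have the right order.

\begin{theorem}\label{thm:folk}
Let $\bm{(A)}$ hold. There is $D_*$, depending only on the model, with the following property. Given $D\ge D_*$, $L_1>0$ and $t_0\in(0,T)$, there are $c_1,C_1,L_0>0$ such that, for all $n\ge2$, all $L\ge L_0$ and every target $\bm\varpi\in\cA^n_{D,L_1}$:
\begin{itemize}
\item[\rm(i)] If $L\ge C_1(\log n)^2$, some $e^{-c_1\sqrt L}$-Nash equilibrium in $\cA^n_{D,L}$ equals $\bm\varpi$ on $[0,t_0]$.
\item[\rm(ii)] If $\varpi^1=\dots=\varpi^n$, some $e^{-c_1\psi(L)}$-Nash equilibrium in $\cA^n_{D,L}$ equals $\bm\varpi$ on $[0,t_0]$. No relation between $n$ and $L$ is needed here.
\end{itemize}
\end{theorem}

In this section and in the proofs of its lemmas, constants may also depend on $L_1$ and $t_0$, and $L$ is large. Let $t_2=(t_0+T)/2$ and $t_1=t_0+\delta$, where $0<\delta\le(T-t_0)/4$. No constant depends on $\delta$.

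A \emph{continuation} is a profile on $(t_1,T]$. We write $\underline v_i=\Ex[\Gamma^i_T/\Gamma^i_{t_1}|\cG_{t_1}]$ when all agents follow it. We write $\bar v_i$ for the essential supremum of the same quantity over all admissible deviations of agent $i$. Three kinds of continuation will be used.

\begin{lemma}[Ordinary continuation]\label{lem:ord}
There are $D_*\ge1/(1-\gamma)$, $L_*$ and $C$, depending only on the model, such that for each $n\ge2$ some continuation with values in $[-D_*,1-e^{-L_*}]$ satisfies $\underline v_i=\bar v_i=B(t_1,\lambda_{t_1})$ for all $i$. Here $B$ is a deterministic function with $1/C\le B\le C$.
\end{lemma}

\begin{lemma}[Private prize]\label{lem:priv}
There is $c>0$ such that the following holds with $\omega=e^{-c\sqrt L}$ and a number $v\ge e^{cL}$. For all $n\ge2$ and each agent $j$, some continuation with values in $[-D_*,1-e^{-L}]$ satisfies
\[
v(1-\omega)\le\underline v_j\le\bar v_j\le v(1+\omega),\qquad \bar v_i\le\omega v\quad(i\ne j).
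\]
\end{lemma}

\begin{lemma}[Public prize]\label{lem:pub}
There is $c>0$ such that the following holds with $\omega=e^{-c\psi(L)}$ and a number $v\ge1/\omega$. If $n\ge\exp(L^{1/3})$, some continuation with values in $[-D_*,1-e^{-L}]$ satisfies $v(1-\omega)\le\underline v_i\le\bar v_i\le v(1+\omega)$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
If $n<\exp(L^{1/3})$ and $L$ is large, then (ii) follows from (i). In case (ii) we may therefore use Lemma~\ref{lem:pub}. A tilde will mark quantities under a deviation of agent $i$.

\emph{Step 1: weights that make the target optimal.} We find positive $\cG_{t_0}$-measurable variables $\Psi^i$ such that, for every deviation from $\bm\varpi$,
\begin{equation}\label{weight}
\Ex[\tilde\Gamma^i_{t_0}\Psi^i]\le\Ex[\Gamma^i_{t_0}\Psi^i]=1 .
\end{equation}
In case (i), let $\mathsf S=\cE(-bW^0/\sigma_0)_{t_0}$ and $\Psi^i=\mathsf SX^i_{t_0}/\Gamma^i_{t_0}$. Every admissible wealth process satisfies $\Ex[\mathsf S\tilde X^i_{t_0}]=1$, and
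\[
\tilde\Gamma^i_{t_0}\Psi^i=(\mathsf SX^i_{t_0})^{1-\gamma_n}(\mathsf S\tilde X^i_{t_0})^{\gamma_n}.
\]
So \eqref{weight} is H\"older's inequality.

In case (ii), write $\varpi$ for the common strategy and define a bounded process $x$ by
\begin{equation}\label{tilt}
b+\Lambda+x-\big((1-\gamma_n)\Sigma+(n-1)q\sigma_0^2\big)\varpi=\Lambda(1-\varpi)^{\gamma_n-1}.
\end{equation}
The growth rate of $\tilde\Gamma^i\cE(\int x\,dW^0/\sigma_0)$ depends on the position $p$ of agent $i$ only through the term $H_{\gamma_n}(\Lambda,x-(n-1)q\sigma_0^2\varpi,p)$. By \eqref{tilt} it is maximal at $p=\varpi$, and its maximum $g$ does not depend on $i$. Hence \eqref{weight} holds with the common weight $\Psi^i=\cE(\int x\,dW^0/\sigma_0)_{t_0}\exp(-\int_0^{t_0}g_tdt)$.

In both cases each real power of $\Psi^i$ and of $\Gamma^i_{t_0}$ has expectation bounded uniformly in $n$, since the corresponding growth rates are bounded. Also, $\tilde\Gamma^i_{t_0}$ is bounded in $L^{a}$ for $a=(1+\gamma)/(2\gamma)>1$, uniformly over deviations. Indeed $a\gamma_n\le(1+\gamma)/2<1$, so the growth rate of $(\tilde\Gamma^i)^a$ is bounded above over all positions $p<1$.

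\emph{Step 2: the profile.} Take $\omega$ and $v$ from Lemma~\ref{lem:priv} in case (i) and from Lemma~\ref{lem:pub} in case (ii). Put $K=\omega^{-1/4}$. In case (i), choose $C_1$ so that $n\le K$.

The agents follow $\bm\varpi$ on $[0,t_0]$ and hold only the bond on $(t_0,t_1]$. Let $B^\flat$ be the value that $B(t_1,\lambda_{t_1})$ takes if no stock jumps in $(t_0,t_1]$. It is $\cG_{t_0}$-measurable, and so is
\[
w^i=\big(\min\{K\Psi^i,K^2\}-B^\flat\big)^+ .
\]
The process $W^\perp=\sigma W^0-\sigma_0\sum_{j\ge1}W^j$ is independent of the family $(N^j,\sigma W^j+\sigma_0W^0)_{j\ge1}$. We use its increment over $[t_0,t_1]$ to draw the continuation. In case (i), the private prize of agent $j$ is drawn with conditional probability $w^j/v$. In case (ii), the public prize is drawn with conditional probability $w^1/v$. These probabilities add up to at most $K^3/v\le1/K$. Otherwise the ordinary continuation is played. The resulting profile lies in $\cA^n_{D,L}$.

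\emph{Step 3: values at time $t_0$.} We first check that an agent cannot profitably bet on the draw. Let $\xi=\tilde X^i_{t_1}/\tilde X^i_{t_0}$. Revealing the whole path of $W^\perp$ does not change the dynamics of the stocks. Hence
\[
\Ex[\xi^{\gamma_n}\,|\,\cG_{t_0}\vee\sigma(W^\perp)]\le e^{C\delta},\qquad \Ex[\xi^{a\gamma_n}|\cG_{t_0}]\le C .
\]
The conditional probability of a jump in $(t_0,t_1]$ is at most $nf_+\delta$. By H\"older's inequality and the three lemmas,
\begin{align*}
\Ex[\tilde\Gamma^i_T/\tilde\Gamma^i_{t_0}|\cG_{t_0}]&\le e^{C\delta}(B^\flat+w^i+K^3\omega)+C(n\delta)^{1-1/a},\\
\Ex[\Gamma^i_T/\Gamma^i_{t_0}|\cG_{t_0}]&\ge(1-1/K)B^\flat+(1-\omega)w^i-Cn\delta .
\end{align*}
Choose $\delta$ small, depending on $n$ and $L$. Both right-hand sides are then within $C/K$ of
\[
B^\flat+w^i=\max\big\{B^\flat,\min\{K\Psi^i,K^2\}\big\}.
\]

\emph{Step 4: the error.} We use \eqref{weight}, the moment bounds of Step 1, and the inequalities of H\"older and Markov. They give
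\begin{align*}
\Ex\tilde\Gamma^i_T&\le K+C\,\Ex\big[\tilde\Gamma^i_{t_0}\one_{\{K\Psi^i\le C\}}\big]+C/K\le K+C/K,\\
\Ex\Gamma^i_T&\ge K-K\,\Ex\big[\Gamma^i_{t_0}\Psi^i\one_{\{\Psi^i>K\}}\big]-C/K\ge K-C/K .
\end{align*}
The profile is thus a $C\omega^{1/4}$-Nash equilibrium. This proves both claims.
\end{proof}

\section{Discussions of the Threshold}\label{sec:disc}

Fix $D\ge D_*$. We say that $(\varepsilon_n,L_n)$ \emph{selects the MFE} if $d(\bm\pi^n)\to0$ whenever $\bm\pi^n\in\cA^n_{D,L_n}$ is an $\varepsilon_n$-Nash equilibrium for all large $n$.

\begin{corollary}\label{cor}
Let $\bm{(A)}$ hold.
\begin{itemize}
\item[\rm(i)] Let $a>0$. The pair $(n^{-a},L_n)$ selects the MFE if $L_n\le c_0(\log n)^2$. There is $C_a$ such that it does not if $L_n\ge C_a(\log n)^2$.
\item[\rm(ii)] Let $L_n/(\log n)^2\to\infty$, and let $\bm\varpi^n\in\cA^n_{D,L'}$ for a fixed $L'$. For large $n$, there are $\varepsilon_n$-Nash equilibria in $\cA^n_{D,L_n}$ that equal $\bm\varpi^n$ on $[0,T-o(1)]$, where $\varepsilon_n=o(n^{-a})$ for every $a$.
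\item[\rm(iii)] Let $L_n\to\infty$ and $L_n\le c_0(\log n)^2$. The pair $(e^{-a\psi(L_n)},L_n)$ selects the MFE for large $a$, and does not for small $a>0$.
\item[\rm(iv)] If $L_n$ is bounded, every $\varepsilon_n\to0$ selects the MFE. If $L_n\to\infty$, some $\varepsilon_n\to0$ does not.
\item[\rm(v)] For all $n\ge2$, $\varepsilon>0$ and $t_0<T$, every profile in $\cA^n$ coincides on $[0,t_0]$ with an $\varepsilon$-Nash equilibrium in $\cA^n$.
\end{itemize}
\end{corollary}

\begin{proof}
The classes $\cA_{D,L}$ increase with $L$. The positive claims therefore follow from Theorem~\ref{thm:lower}. In (i), enlarge $L_n$ to $c_0(\log n)^2$ and note that $\psi(L_n)=o(\log n)$. In (iv), enlarge $L_n$ to a sequence that tends to infinity slowly enough.

For the negative claims, apply Theorem~\ref{thm:folk} with $\bm\varpi=0$ and $t_0=T/2$, and recall that $\pi^*>0$. Claim (ii) follows from Theorem~\ref{thm:folk}(i) by letting $t_0\uparrow T$ and $a\uparrow\infty$ slowly with $n$. For (v), choose $D\ge D_*$ and $L_1$ to accommodate the target, and let $L\to\infty$.
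\end{proof}

The threshold has a financial explanation. An agent who keeps almost nothing in the bond loses a bounded fraction of her expected utility, because the utility is bounded below. Her ruin, however, lowers the geometric average by a large factor. The population can in this way multiply everybody's payoff by $e^{cL}$, on an event of its choice.

Let that event be a rise of stock $j$ by about $\sqrt L$ standard deviations. This is as unlikely an event as the factor $e^{cL}$ can compensate. Agent $j$ is rich there, so she values it $e^{c\sqrt L}$ times more than the agents who pay for it. Making its probability depend on the past gives her any desired incentive. Each agent pays for $n-1$ such prizes, so the scheme is cheap when $ne^{-c\sqrt L}$ is small.

Below the threshold, Theorem~\ref{thm:folk}(ii) uses one prize for everybody. It is paid for by agents who have suffered about $\log L/\log\log L$ jumps, each of which has reduced their wealth by a power of $L$. This accounts for $\psi(L)$.

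In Theorem~\ref{thm:folk}(i), a prize is drawn with probability at most $K^3/v\le e^{-cL}$. Outside this event all positions stay in a compact subset of $(-\infty,1)$ that does not depend on $n$ or $L$. So the variables $\sup_t|\log(1-\pi^i_t)|$ are bounded in every $L^p$ with $p<\infty$, uniformly in $n$ and $L$. Moment bounds of this kind therefore cannot replace the pathwise buffer. We also note that the constructed payoffs are of order $K$ and diverge with $L$. The equilibrium property is asserted at time zero, and not conditionally on a prize having been drawn.

\section{Conclusions}\label{sec:con}

For identical agents and a fixed, sufficiently large bound on short positions, a polynomially small Nash error identifies the MFE as long as the cash buffer is at least $\exp\{-c(\log n)^2\}$. It no longer does so at $\exp\{-C(\log n)^2\}$. The approximation theorem of Bo, Wang and Yu (2024) thus has a converse in the first range. It has none in their full admissible class, however much the rate is improved.

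Three questions remain open. We have not matched the constants in the threshold or in the exponent $\psi$. We have not shown that $e^{-c\sqrt L}$ is the least possible error above the threshold. Finally, our proofs do not cover heterogeneous agents or bounds on short positions that grow with $n$.

\appendix
\section{Proofs of Some Auxiliary Results}\label{app}

We use Bernstein's inequality in the following form. A local martingale $M$ with $M_0=0$, jumps at most $j$ in absolute value and $\langle M\rangle_T\le s$ satisfies $\Px(\sup|M|\ge x)\le2\exp\{-x^2/(2s+2jx)\}$.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
\emph{Step 1: entropy.} The growth rate of $\Theta^4$ is at most $C+nf_+(e^{4qL}-1)\le CL$. Consequently,
\begin{equation}\label{L2}
\|d\Qx/d\Px\|_{L^2(\Px)}+\|\Gamma^i_T\|_{L^2(\Px)}\le e^{CL}.
\end{equation}
Call an event \emph{negligible} if its $\Px$-probability is at most $C\exp(-cn^{1/3})$. By \eqref{L2}, its $\Qx$-probability is then at most $1/n$.

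By \eqref{L2} and Jensen's inequality, the entropy of $\Qx$ relative to $\Px$ is at most $CL$. Girsanov's theorem and localization give
\[
\Ex^\Qx\int_0^T\Big[\tfrac12(z^0+\gamma\sigma_0\hat p)^2+\sum_{j=1}^n\Big(\tfrac12(z^j)^2+\Lambda(R^j\log R^j-R^j+1)\Big)\Big]dt\le CL .
\]
This proves the bound on $z^0$. Next we use $R\log R-R+1\ge c\min\{|R-1|,|R-1|^2\}$ and $|x|\le n^{-1/2}+n^{1/2}\min\{|x|,x^2\}$. They yield
\[
\frac1n\sum_i\Ex^\Qx\int_0^T(|z^i|+|R^i-1|)dt\le CLn^{-1/2}.
\]
With $a_i=\Qx(\tau_i<T)$, Markov's inequality gives $\frac1n\sum_ia_i\le CLn^{-3/8}\le n^{-1/4}$.

\emph{Step 2: a regret identity.} Let agent $i$ use an admissible $p\ge-D$, with wealth $X^p$, and put $G^p=(X^p)^\gamma/\rho$. Then
\begin{equation}\label{pay}
J_i(p,\bm\pi^{-i})=Y_0\,\Ex^\Qx\big[G^p_T(X^i_T/X^p_T)^q\big].
\end{equation}
Under $\Qx$, It\^o's formula gives
\begin{equation}\label{G}
\frac{dG^p}{G^p_-}=(e_t-r_t(p))dt+\gamma\sigma p\,dW^{i,\Qx}+\gamma\sigma_0(p-\hat p)dW^{0,\Qx}+\big((1-p)^\gamma-1\big)(dN^i-R^i\Lambda dt),
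\end{equation}
where $e_t=\gamma\sigma pz^i+\Lambda(R^i-1)((1-p)^\gamma-1)$. We have $r\ge0$ and $\int_0^{\tau_i}|e_t|dt\le Cn^{-1/8}$. Up to $\tau_i$, the martingale part of \eqref{G} has bounded jumps and a bounded predictable bracket. Hence $\Ex^\Qx\sup_{t\le\tau_i}(G^p_t)^2\le C$, and
\begin{equation}\label{id}
\Ex^\Qx G^p_{\tau_i}+\Ex^\Qx\int_0^{\tau_i}G^p_t\,r_t(p_t)dt=1+O(n^{-1/8}).
\end{equation}

\emph{Step 3: a good deviation.} Let $V_i=\sup_{p\in\cA}J_i(p,\bm\pi^{-i})$, and take $p=\hat p\wedge(1-1/n)$. Then $r_t(p_t)\le C(1+|z^0_t|)/n$, so the second term in \eqref{id} is $O(\sqrt L/n)$.

The variable $\log(X^p_T/X^i_T)$ is at most $C+CLN^i_T$ plus a Brownian integral with bounded integrand. As $\Ex e^{N^i_T}\le C$, it is at most $\sqrt n$ outside a negligible event. From \eqref{pay}, \eqref{id} and the Cauchy--Schwarz inequality we get
\begin{equation}\label{Vlow}
V_i\ge Y_0\big(1-Cn^{-1/8}-C\sqrt{a_i}\big).
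\end{equation}

\emph{Step 4: no payoff is carried by very large wealth.} We claim that, for some $\kappa\in(0,1/8]$,
\begin{equation}\label{tail}
\Ex\big[\Gamma^i_T\one_{\{G^i_T>n^{1/8}\}}\big]\le n^{-\kappa}V_i+1/n .
\end{equation}
Consider the admissible deviation $p=2\pi^i-1$, for which $1-p=2(1-\pi^i)$. There are $\Px$-Brownian integrals $I_1,I_2$ with bounded integrands such that
\[
\log G^i_T\le C+N^i_T\log(2+D)+I_1,\qquad \log(X^p_T/X^i_T)\ge N^i_T\log2-C+I_2 .
\]
Put $\kappa_0=1/(100\log(2+D))$ and $E=\{|I_1|\vee|I_2|\le\kappa_0\log n\}$. On $E\cap\{G^i_T>n^{1/8}\}$ we have $N^i_T\ge10\kappa_0\log n$, and hence $X^p_T/X^i_T\ge n^{5\kappa_0}$. Since $\Ex[\Gamma^i_T(X^p_T/X^i_T)^{\gamma_n}]\le V_i$, this event contributes at most $n^{-\kappa}V_i$.

By \eqref{L2} and Bernstein's inequality, the complement of $E$ contributes at most
\[
2\exp\{CL-c(\log n)^2\}.
\]
This is at most $1/n$ if $c_0$ is small, which proves \eqref{tail}. It is this estimate that fixes the threshold.

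\emph{Step 5: conclusion.} By \eqref{pay} and \eqref{tail},
\[
V_i-\varepsilon\le J_i(\bm\pi)\le Y_0\,\Ex^\Qx G^i_{\tau_i}+Y_0n^{1/8}a_i+n^{-\kappa}V_i+1/n .
\]
We insert \eqref{id} and \eqref{Vlow}, and divide by $Y_0\ge e^{-bT}$. This gives
\[
\Ex^\Qx\int_0^{\tau_i}G^i_t\,r_t(\pi^i_t)dt\le C\big(\varepsilon+n^{-\kappa}+\sqrt{a_i}+n^{1/8}a_i\big).
\]
Averaging over $i$ yields \eqref{regret}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Let $s=4/(1-\gamma)$ and $k=\lceil6\log L/\log\log L\rceil$. Call $t$ \emph{bad for $i$} if $|z^0_t|>L^3$ or $|\pi^i_t-\hat p_t|>L^{-2s}$, and let $\chi^i_t$ be the indicator of this event. At all other times, \eqref{reg} gives $1-\hat p_t\ge L^{-s}$ and $1-\pi^i_t\ge L^{-2s}$.

Let $I^i$ be the Brownian part of \eqref{G} for $p=\pi^i$. Let $\upsilon_i$ be the smallest of the following five times:
\begin{itemize}
\item[(a)] the time $\tau_i$;
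\item[(b)] the time at which $\int_0^\cdot r_t(\pi^i_t)dt$ reaches $1$;
\item[(c)] the time at which $|I^i|$ reaches $\log L$;
\item[(d)] the time of the $k$th jump of $N^i$;
\item[(e)] the first jump time of $N^i$ that is bad for $i$.
\end{itemize}
For $t<\upsilon_i$, solving \eqref{G} gives $\log G^i_t\ge-C-\log L-2sk\log L\ge-C'\psi(L)$. Take $C_0=C'+1$. Since $\psi(L)=o(\log n)$, \eqref{regret} implies
\[
\frac1n\sum_i\Ex^\Qx\int_0^{\upsilon_i}r_t(\pi^i_t)dt\le Ce^{-\psi(L)},
\]
which is smaller than any power of $1/L$. With \eqref{reg} and the bound on $z^0$, it follows that
\begin{equation}\label{bad}
\frac1n\sum_i\Ex^\Qx\int_0^{\upsilon_i}\chi^i_tdt\le CL^{-5}.
\end{equation}

On average over $i$, each of the five causes of $\upsilon_i<T$ has $\Qx$-probability $O(L^{-5})$. For (a) this is Lemma~\ref{lem:regret}, for (b) Markov's inequality, and for (c) Bernstein's inequality. For (d), the $\Qx$-compensator of $N^i$ is bounded up to $\tau_i$. Hence
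\[
\Qx(N^i_{\tau_i}\ge k)\le k^{-k}\,\Ex^\Qx k^{N^i_{\tau_i}}\le k^{-k}e^{Ck}=L^{-6+o(1)}.
\]
For (e), the probability is at most $\Ex^\Qx\int_0^{\upsilon_i}\chi^iR^i\Lambda\,dt\le f_+(\Ex^\Qx\int_0^{\upsilon_i}\chi^idt+n^{-1/8})$. Therefore \eqref{bad} also holds with $T$ in place of $\upsilon_i$. In particular,
\begin{equation}\label{close}
\frac1n\sum_i\Ex^\Qx\int_0^T|\pi^i_t-\hat p_t|^2dt\le CL^{-5}.
\end{equation}

Now $-\log(\Theta_T/\hat\Theta_T)/(\theta\gamma)$ is the average over $i$ of
\[
\int_0^T\big(\eta(\Lambda,\pi^i)-\eta(\Lambda,\hat p)\big)dt+\sigma_0\int_0^T(\pi^i-\hat p)dW^0+\int_0^T\big(\sigma\pi^idW^i+\log(1-\pi^i)dM^i\big).
\]
In absolute value, the first integrand is at most $CL^{-s}+C(L+|z^0|)\chi^i$. So the first average tends to zero in $L^1(\Qx)$, by the Cauchy--Schwarz inequality. So does the second, by \eqref{close}, because the $\Qx$-drift of $W^0$ has norm $O(\sqrt L)$ in $L^2(\Qx\otimes dt)$. The third average is the terminal value of a $\Px$-martingale with jumps $O(L/n)$ and bracket $O(L^2/n)$. It is therefore at most $Ln^{-1/3}$ in absolute value outside a negligible event.

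Finally, Gronwall's inequality gives $\sup|\lambda-l|\le C\sup|\frac1n\sum_jM^j|$. This is $O(n^{-1/3})$ outside a negligible event.
\end{proof}

For the remaining proofs we record the growth rate of $\Gamma^i$. It is
\begin{equation}\label{F}
F_i=H_{\gamma_n}\Big(\Lambda,-q\sigma_0^2\sum_{j\ne i}\pi^j,\pi^i\Big)+A_i,
\end{equation}
where
\[
A_i=\sum_{j\ne i}\Big[\Lambda\big((1-\pi^j)^{-q}-1\big)-q(b+\Lambda)\pi^j+\tfrac12(q\Sigma+q^2\sigma^2)(\pi^j)^2\Big]+\tfrac12q^2\sigma_0^2\Big(\sum_{j\ne i}\pi^j\Big)^2 .
\]
Since $(1-p)^{-q}\ge1+qp$, we always have $A_i\ge-b$. If the positions are bounded below, then $A_i=\Lambda\sum_{j\ne i}((1-\pi^j)^{-q}-1)+O(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:ord}]
We look for $B=e^u$. Put $R=\exp\{u(t,\lambda_{t-}+\beta/n)-u(t,\lambda_{t-})\}$, and let $\dot u$ be the derivative of $u(t,\lambda_t)$ between jumps. The growth rate of $\Gamma^iB(t,\lambda_t)$ is
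\begin{equation}\label{ordrate}
\dot u+F_i+\Lambda(R-1)\Big[(1-\pi^i)^{\gamma_n}+\sum_{j\ne i}(1-\pi^j)^{-q}\Big].
\end{equation}
It is strictly concave in $\pi^i$. Let $p=p(\Lambda,R)<1$ be the unique root of
\[
b+\Lambda-\big((1-\gamma_n)\Sigma+(n-1)q\sigma_0^2\big)p=\Lambda R(1-p)^{\gamma_n-1}.
\]
If the other agents hold $p$, then \eqref{ordrate} is maximal at $\pi^i=p$. Write the maximum as $\dot u+\mathcal H(\Lambda,R)$. The function $\mathcal H$ is smooth.

If $R\ge1$, comparison with $\pi^i=0$ gives $\mathcal H\ge A_i\ge-b$. If $R\le1$, then $p\in(0,1)$ and $R(1-p)^{\gamma_n-1}\le1+b/f_-$. As $q/(1-\gamma_n)<1$, this gives
\[
R(1-p)^{-q}\le\big(R(1-p)^{\gamma_n-1}\big)^{q/(1-\gamma_n)}\le1+C/n .
\]
Hence $\mathcal H=O(1)+\Lambda[R(1-p)^{\gamma_n}+(n-1)R(1-p)^{-q}-n]\le C_2$, for some $C_2\ge b$ independent of $n$.

Let $\tilde{\mathcal H}(\Lambda,y)=\mathcal H(\Lambda,e^{[y]})$, where $[y]$ is the projection of $y$ onto $[-2C_2T,2C_2T]$. This function is bounded, and it is Lipschitz in $y$ with some constant $k_n$. Put $x_s=\lambda_\infty+(x-\lambda_\infty)e^{-\alpha(s-t)}$. Picard iteration gives a bounded continuous solution on $[0,T]\times I$ of
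\[
u(t,x)=\int_t^T\tilde{\mathcal H}\big(f(x_s),u(s,x_s+\beta/n)-u(s,x_s)\big)ds .
\]
The bounds above imply $-C_2-k_ny^-\le\tilde{\mathcal H}(\Lambda,y)\le C_2+k_ny^+$. Let $m(t)=\sup_x(u(t,x)-C_2(T-t))^+$. Differentiating the positive part along $x_s$ gives $m(t)\le k_n\int_t^Tm(s)ds$, so $m=0$. The same argument bounds $u$ from below.

Thus $|u|\le C_2T$, and the projection is never active. It follows that $\dot u=-\mathcal H$. Also $R$ lies in a compact subset of $(0,\infty)$ independent of $n$, so $p$ lies in a fixed interval $[-D_*,1-e^{-L_*}]$. When all agents hold $p$, the process $\Gamma^iB$ is a martingale, and under a deviation of agent $i$ it is a supermartingale. As $B(T,\cdot)=1$, the lemma follows.
\end{proof}

Both prizes have two stages. A bonus is determined on $(t_1,t_2]$ and paid on $(t_2,T]$. For $0\le r\le n-1$, let $P(\Lambda,x,r)<1$ be the root of
\[
b+\Lambda+x-\big((1-\gamma_n)\Sigma+rq\sigma_0^2\big)P=\Lambda(1-P)^{\gamma_n-1}.
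\]
This equation shows directly that
\begin{equation}\label{P}
-\frac1{1-\gamma}\le P\le1-c\quad(-\sigma_0^2\le x\le0),\qquad (Cx)^{-1/(1-\gamma_n)}\le1-P\le\frac Cx\quad(x\text{ large}).
\end{equation}

\begin{lemma}[Payment]\label{lem:pay}
There are $c_3,C_3>0$ with the following property. Let $S\subset\{1,\dots,n\}$ and $\vartheta$ be $\cG_{t_2}$-measurable, with $1\le|S|\le n-1$ and $C_3\le\vartheta\le c_3L|S|/n$. Then some profile on $(t_2,T]$ with values in $[-D_*,1-e^{-L}]$ satisfies:
\begin{itemize}
\item[\rm(i)] for $i\notin S$, $\Ex[\Gamma^i_T/\Gamma^i_{t_2}|\cG_{t_2}]=e^\vartheta$, and no deviation gives more;
\item[\rm(ii)] for $i\in S$, no strategy gives more than $e^{\vartheta+C/n}$.
\end{itemize}
\end{lemma}

\begin{proof}
The agents in $S$ hold $y\in[0,1-e^{-L}]$. The others hold $p=P(\Lambda,-|S|q\sigma_0^2y,n-|S|-1)$. For $i\notin S$ this position maximizes $F_i$. By \eqref{F} and \eqref{P}, the maximum is
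\[
g(\Lambda,y)=\Lambda|S|\big((1-y)^{-q}-1\big)+O(1).
\]
It is continuous in $y$. It is at most $C$ at $y=0$, and at least $f_-\theta\gamma L|S|/n-C$ at $y=1-e^{-L}$. For suitable $c_3$ and $C_3$, we can therefore let $y_t$ be the smallest solution of $g(\Lambda_t,y)=\vartheta/(T-t_2)$. This process is predictable, and (i) holds.

An agent in $S$ faces the same opponents as an agent outside $S$, except that one position $y$ is replaced by $p$. In \eqref{F}, this changes $\max H_{\gamma_n}$ by $O(1/n)$. It changes $A_i$ by $O(1/n)-\Lambda((1-y)^{-q}-1)\le C/n$. This proves (ii).
\end{proof}

The bonus is defined in the same way for both prizes. Let $W$ be one of the Brownian motions, let $m$ be large, and let $g$ be predictable with $|g|\le Cm$. Put $A=4(1+T)$, $v=e^{Am^2}$ and
\[
E_t=\exp\Big\{m(W_t-W_{t_1})-\tfrac12m^2(t-t_1)-\int_{t_1}^tg_sds\Big\}.
\]
Let $\vartheta$ be the projection of $\log(vE_{t_2})$ onto $[Am^2/2,2Am^2]$. Then
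\begin{equation}\label{clip}
vE_{t_2}\one_{\{E_{t_2}\le v\}}\le e^\vartheta\le vE_{t_2}+\sqrt v .
\end{equation}
Two observations control the truncation. If $W$ has drift at most $2m$ under some measure, the Gaussian tail bound shows that $\{E_{t_2}>v\}$ has probability at most $e^{-m^2}$ under that measure. If $F_i\le Cm$ on $(t_1,t_2]$, the term $\sqrt v$ contributes at most $\sqrt v\,e^{Cm}\le ve^{-m^2}$ to the value of agent $i$. All probabilities below are conditional on $\cG_{t_1}$.

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
Define $m$ by $2Am^2=c_3L/2$. On $(t_1,t_2]$, agent $j$ holds $p=P(\Lambda,\sigma m,0)$, and the others hold only the bond. By \eqref{P}, $0<p\le1-e^{-L}$. Take $W=W^j$ and
\[
g=H_{\gamma_n}(\Lambda,\sigma m,p)=\max_{p'<1}H_{\gamma_n}(\Lambda,\sigma m,p').
\]
We have $g\le Cm$, and comparison with $p'=1/2$ gives $g\ge cm$. On $(t_2,T]$, apply Lemma~\ref{lem:pay} with $S=\{i:i\ne j\}$.

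If agent $j$ holds $p'$ in the first stage, the growth rate of $\Gamma^jE$ is $H_{\gamma_n}(\Lambda,\sigma m,p')-g\le0$. Equality holds at $p'=p$. Also $F_j\le C$. So \eqref{clip} gives $\bar v_j\le v(1+e^{-m^2})$. When she holds $p$, the variable $\Gamma^j_{t_2}E_{t_2}/\Gamma^j_{t_1}$ is the density of a measure under which $W^j$ has drift $m+\gamma_n\sigma p\le2m$. Hence $\underline v_j\ge v(1-e^{-m^2})$.

Let $i\ne j$. Since $q/(1-\gamma_n)\le\gamma/(2-\gamma)<1$, \eqref{F} and \eqref{P} give $F_i\le Cm^{\gamma/(2-\gamma)}$ under every deviation. The growth rate of $\Gamma^iE$ is therefore
\[
F_i-q\sigma mp-g\le-cm .
\]
By \eqref{clip} and Lemma~\ref{lem:pay}(ii), $\bar v_i\le Cv(e^{-cm}+e^{-m^2})$. As $m$ is a constant multiple of $\sqrt L$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pub}]
Define $m$ by $2Am^2=c_3\sqrt L$, and put $k=\lfloor\log L/(4\log\log L)\rfloor$. On $(t_1,t_2]$, all agents hold $p=P(\Lambda,\sigma_0m,n-1)\in(0,1-e^{-L}]$. Take $W=W^0$ and
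\[
g=F_i(p,\dots,p)+\gamma(1-\theta)\sigma_0mp .
\]
By \eqref{P} and $n\ge\exp(L^{1/3})$, we have $-b\le A_i\le C\log m$. Hence $|g|\le Cm$, and $F_i\le Cm$ under every deviation. As after \eqref{tilt}, the growth rate of $\Gamma^iE$ is nonpositive under every deviation, and it is zero at $p$.

At time $t_2$, let $S$ consist of the first $\lceil nL^{-1/2}\rceil$ indices among the stocks that jumped at least $k$ times in $(t_1,t_2]$, and apply Lemma~\ref{lem:pay}. If there are too few such stocks, everybody holds only the bond. No agent can then obtain a factor larger than $e^C\le e^\vartheta$. By \eqref{clip},
\[
\bar v_i\le ve^{C/n}(1+e^{-m^2}).
\]

Let $\Qx^i$ have density $\Gamma^i_{t_2}E_{t_2}/\Gamma^i_{t_1}$. Under $\Qx^i$ the drift of $W^0$ is at most $2m$. Therefore
\begin{equation}\label{last}
\underline v_i\ge v\big(1-e^{-m^2}-\Qx^i(N^i_{t_2}-N^i_{t_1}\ge k)-\Qx^i(\text{too few stocks qualify})\big).
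\end{equation}
The $\Qx^i$-intensity of $N^i$ is $\Lambda(1-p)^{\gamma_n}\le Cm^{-\gamma/2}$. So the first probability in \eqref{last} is at most $(Cm^{-\gamma/2})^k\le e^{-c\psi(L)}$.

For $j\ne i$, the $\Qx^i$-intensity of $N^j$ is $\Lambda(1-p)^{-q}\ge f_-$. By thinning, on an extension of the probability space, these processes dominate independent Poisson processes of rate $f_-$. Each Poisson process has at least $k$ jumps in $(t_1,t_2]$ with probability at least $c^k/k!\ge L^{-1/3}$. Since $(n-1)L^{-1/3}\ge2\lceil nL^{-1/2}\rceil$, Chebyshev's inequality bounds the second probability in \eqref{last} by $CL^{1/3}/n$.

As $n\ge\exp(L^{1/3})$, all the error terms together are at most $e^{-c\psi(L)}$. This completes the proof.
\end{proof}

\end{document}
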